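# Exact compact formulations of vehicle routing subtour elimination constraints with bounded right-hand sides

Claude

*Autonomous unpublished manuscript*

This paper shows that the subtour elimination constraints of vehicle routing problems with capacities, distance limits or time windows are exactly the projection of a linear system of polynomial size, provided that their right-hand sides are computable in polynomial time and bounded by a constant $k$. For a fixed number of vehicles, this covers all rounded capacity inequalities. The same is proved for any family of infeasible path constraints recognizable in polynomial time. The degree of the polynomial is linear in $k$, and this is unavoidable.

vehicle routing problem * subtour elimination constraints * infeasible paths * lifting * extended formulations

## 1. Introduction

Let $G=(V,A)$ be a complete digraph on $V=\{v_1,\dots,v_n\}$, with arc costs $c_{ij}$. Vertex $v_1$ is the *depot* and the other vertices are *customers*. A *vehicle routing problem* (VRP) asks for cheapest routes through the depot that together visit each customer once. We refer to three kinds of side constraints, which may be combined:

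(i) In the *capacitated* VRP (CVRP), customers have positive integer demands $q_i\le Q$, and a route serves a demand of at most $Q$.

(ii) In the *distance constrained* VRP (DVRP), no route is longer than $L$.

(iii) In the VRP *with time windows* (TWVRP), each customer is served within a given interval.

Write $\delta^+(S)$ and $\delta^-(S)$ for the arcs leaving and entering $S$, and $x(B)=\sum_{a\in B}x_a$. A *path* is a sequence of at most $n$ arcs in which consecutive arcs meet at customers. All three problems can be written as

$$\text{minimize}\quad \sum_{i\ne j}c_{ij}x_{ij}\tag{1}$$

$$\text{subject to}\quad x(\delta^+(v_i))=x(\delta^-(v_i))=1\quad(i=2,\dots,n),\tag{2}$$

$$x(\delta^+(S))\ge r(S)\quad(\emptyset\ne S\subseteq V\setminus\{v_1\}),\tag{3}$$

$$x(P)\le |P|-1\quad(P\in\mathcal F),\tag{4}$$

$$x_{ij}\in\{0,1\}\quad(i\ne j),\tag{5}$$

with $x(\delta^+(v_1))=m$ added if the number of vehicles is fixed at $m$. Here $r(S)\ge1$ is an integer lower bound on the number of times a feasible solution leaves $S$. The family $\mathcal F$ contains all infeasible routes, and possibly other paths that occur in no feasible route.

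For $r\equiv1$, constraints (3) are the subtour elimination constraints of Dantzig, Fulkerson and Johnson (DFJ) [5]. For $r(S)=\lceil q(S)/Q\rceil$ they are the *rounded capacity inequalities* [14]. For time windows they are the $k$-path cuts of Kohl et al. [13]. Constraints (4) are *infeasible path constraints* [2]. Both families are exponentially large.

The constraints of Miller, Tucker and Zemlin (MTZ) [19] are few in number but weak. Desrochers and Laporte [6] lifted them and carried them over to the three VRPs. They showed that the lifted constraints can still be weaker than the DFJ constraints, and noted how hard the latter were to adapt to distances and time windows. This raises the question whether the strength of (3) and (4) can be had at polynomial size.

For $r\equiv1$ the answer is yes, by the multicommodity flow formulation of Wong [24]. For the CVRP, compact formulations are known to imply the unrounded bound $q(S)/Q$ and various multistar inequalities [10,15,16], and stronger ones are still being sought [25]. To our knowledge, none implies even the rounded capacity inequalities with right-hand side 2. The separation of the whole family is NP-hard [7].

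The *size* of a linear system is its number of variables and constraints. We prove the following.

(a) If $r$ takes values in $\{1,\dots,k\}$ and is computed by a Boolean circuit of size $c$, the polytope defined by (2), (3) and $0\le x\le1$ is the projection of a system of size $(n^kc)^{O(1)}$. No monotonicity or submodularity of $r$ is needed.

(b) If $\mathcal F$ is recognized by a circuit of size $c$, the polytope defined by (2), (4) and $0\le x\le 1$ is the projection of a system of size $(nc)^{O(1)}$.

(c) The exponent in (a) must grow linearly with $k$.

A function computable in polynomial time has circuits of polynomial size, and the systems in (a) and (b) can then be constructed in polynomial time for fixed $k$.

These constraints can be separated by enumeration, but polynomial separation does not imply a compact formulation [20]. Martin [18] obtained compact formulations when separation is a linear program. We obtain them when separation is done by a small branch and bound tree with a fixed branching order and bounded coefficients. Hrubeš [11], Bazzi et al. [4] and Fiorini, Huynh and Weltge [8] derive linear formulations from Boolean formulas. Their sizes depend on formula size, which may be exponential in the size of a circuit.

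Several ingredients are borrowed. We use perfect hashing modulo a prime [9], the products of Sherali and Adams [21], unions of polytopes [3], and the enumeration and counting of small cuts [23,12]. The fingerprint of Section 2.1 is modelled on the random folding of [17] and the shifting technique of [1]. What is specific to it is that a small linear system can certify that it rarely errs.

The general lifting result is proved in Section 2 and applied to VRPs in Section 3. Its limits are discussed in Section 4.

## 2. Lifting a branch and bound tree

Consider constraints $g_y(x)\ge0$, where $g_y$ is affine and $y$ ranges over a set $Y\subseteq\{0,1\}^\ell$. We bound $g_y(x)$ from below by affine functions $\beta(y)=\beta_0+\sum_{j=1}^\ell\beta_jy_j$.

Let $C$ be a polytope, given by a system of size $N$, whose variables include $x$ and $\beta$. Let $\Gamma\ge1$ be an integer such that, at every point of $C$ and for every $y\in Y$,

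$$\beta(y)\le g_y(x),\qquad |g_y(x)|\le\Gamma,\qquad|\beta_j|\le\Gamma\quad(j=0,\dots,\ell).\tag{6}$$

Let $C(x)$ be the set of vectors $\beta$ that occur in $C$ together with $x$. A *word* is a 0–1 sequence of length at most $\ell$, padded with zeros when used as a vector.

A *tree for $x$* is a set $T$ of words that contains the empty word and all prefixes of its members, and has two properties:

(T1) If $z\notin T$ has length $i$ and its prefix of length $i-1$ is in $T$, then some $\beta\in C(x)$ has $\beta_j=0$ for $j>i$ and $\beta(z)\ge1$.

(T2) If $z\in T$ has length $\ell$, then some $\beta\in C(x)$ has $\beta(z)\ge0$.

Thus a branch is cut off when all constraints below it are shown to have slack at least 1, and the remaining constraints are checked one by one.

**Proposition 1.** *Given $C$, $\Gamma$ and an integer $\tau\ge1$, one can construct a linear system of size $(N\Gamma\tau)^{O(1)}$ whose projection $R$ onto $x$ has the following properties.*

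(i) *$R$ contains every $x$ that has a tree with at most $\tau$ words.*

(ii) *$R$ is contained in the projection of $C$, and $g_y(x)\ge0$ for all $x\in R$ and $y\in Y$.*

*The construction takes time polynomial in $\Gamma$, $\tau$ and the encoding length of $C$.*

The idea is to store the tree in a hash table. A word $y$ traces a path through the table, and fingerprints locate the point where it leaves the tree. Fingerprints make errors, but only after the tree has been left, and leaving it yields a unit of slack that pays for them.

### 2.1. Fingerprints

Let $F$ be the field with 67 elements, and let $d=\lceil\log_2(2\Gamma\ell^3)\rceil$. We first fix a schedule of $5d$ rounds on the positions $1,\dots,\ell$. Every position has a *level*, initially 0. In each round, the positions of each level are grouped into ordered pairs $(j',j'')$, with at most one left over. The second member $j''$ of each pair then moves up one level.

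A *seed* is a vector $\sigma\in F^{5d}$. It transforms $z\in F^\ell$ as follows: in round $h$, the entry $z_{j'}$ is replaced by $z_{j'}+\sigma_hz_{j''}$ for every pair, and all other entries are kept. The *fingerprint* $\varphi_\sigma(z)$ lists the final entries at the positions whose final level is less than $d$. It is linear in $z$.

**Lemma 1.** *A fingerprint has at most $d$ entries.*

**Proof.** Let $n_a$ be the number of positions of level $a$, and let $p_a=\max\{n_a-1,0\}$, with $n_{-1}=0$. A round replaces $n_a$ by $\lceil n_a/2\rceil+\lfloor n_{a-1}/2\rfloor$. The new value of $p_a$ is therefore at most $\lfloor p_a/2\rfloor+\lceil p_{a-1}/2\rceil$.

Since $\lfloor p/2\rfloor+\frac12\lceil p/2\rceil\le\frac34p$, each round multiplies $\sum_a2^{-a}p_a$ by at most $3/4$. This sum is initially less than $2^d$, and $(3/4)^5<1/4$, so it ends below $2^{-d}$. Hence $p_a=0$ for all $a<d$. □

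### 2.2. The lifted system

Fix a prime $p$. The table has a *cell* $(i,t)$ for every depth $i=0,\dots,\ell$ and residue $t$ modulo $p$. For $1\le i\le\ell$ and $\alpha\in\{0,1\}$, a *link* with label $\alpha$ goes from $(i-1,t)$ to $(i,t+\alpha2^{i-1})$. A last link goes from each cell of depth $\ell$ to a dummy cell of depth $\ell+1$. Starting at $(0,0)$, a word $z$ of length $i$ leads to the cell $(i,\sum_jz_j2^{j-1})$.

Each cell of depth $i\le\ell$ has the following *discrete variables*:

- a binary variable $o$, equal to 1 if the cell is *occupied*;
- binary variables $z_1,\dots,z_\ell$, with $z_j=0$ for $j>i$;
- for each $h=1,\dots,5d$ and each $(\sigma_1,\dots,\sigma_h)$, the $\ell$ entries of $z$ after round $h$, with values in $F$.

Seeds with the same first $h$ components share the entries after round $h$. The dummy cell is never occupied.

The *continuous variables* are $x$ and, for each link entering depth $i$, a separate copy of the other variables of $C$, together with $\pi_1,\dots,\pi_{i-1}\in[-\Gamma,\Gamma]$. Each copy must lie in $C$ together with $x$. Let $\xi$ be the vector of all continuous variables, and $\Pi$ the polytope so defined.

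We impose four groups of rules.

(R1) The entries after each round are obtained from those before it as in Section 2.1. Cell $(0,0)$ is occupied and its fingerprints are zero.

(R2) Suppose both ends of a link with label $\alpha$ entering depth $i$ are occupied, with words $z$ and $z'$. Then $z'_j=z_j$ for $j<i$, $z'_i=\alpha$, and $\varphi_\sigma(z')=\varphi_\sigma(z)+\alpha\varphi_\sigma(\mathbf 1_i)$ for all $\sigma$, where $\mathbf 1_i$ is the $i$th unit vector.

(R3) If the head of a link with label $\alpha$ entering depth $i$ is occupied and its word has $z'_i=\alpha$, then the tail is occupied.

(R4) Consider a link entering depth $i$ whose tail has word $z$. For $j<i$, $\pi_j=0$ if $z_j=0$ and $\pi_j=\beta_j$ if $z_j=1$. If the tail is occupied and the head is not, then

$$\beta_j=0\ \ (j>i),\qquad \beta_0+\sum_{j<i}\pi_j+\alpha\beta_i\ge1\qquad\text{if }i\le\ell,$$

$$\beta_0+\sum_{j\le\ell}\pi_j\ge0\qquad\text{if }i=\ell+1.$$

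Vector equations are read component by component. Each rule then involves at most four discrete variables. It either forbids some of their values, or makes a linear constraint on $\xi$ conditional on them.

We now linearize. A *trail* is a sequence of positions $j_0,\dots,j_{5d}$ in which $j_h$ is either $j_{h-1}$ or its partner in round $h$. A cell, a seed and a trail determine a *basic set* of discrete variables. It consists of:

- the variable $o$ of the cell;
- the entries of its fingerprint;
- for each $h$, the entries before round $h$ at $j_{h-1}$ and at its partner, if it has one.

In particular, it contains $z_{j_0}$. By Lemma 1 it has at most $11d+1$ members. A *frame* is a union of two basic sets, possibly equal.

For each frame $U$ and each assignment $\omega$ of values to its variables, introduce a scalar $\mu_{U\omega}\ge0$ and a vector $\xi_{U\omega}$. Consider only the rules whose discrete variables all lie in $U$. Set $\mu_{U\omega}=0$ if $\omega$ violates one of them. Let $\Pi_{U\omega}$ be the intersection of $\Pi$ with the linear constraints that these rules impose under $\omega$. The lifted system is

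$$\sum_\omega\mu_{U\omega}=1,\qquad\xi_{U\omega}\in\mu_{U\omega}\Pi_{U\omega},\tag{7}$$

$$\sum_{\omega\text{ extends }\eta}(\mu_{U\omega},\xi_{U\omega})=\sum_{\omega'\text{ extends }\eta}(\mu_{U'\omega'},\xi_{U'\omega'}),\tag{8}$$

for all frames $U,U'$ and all assignments $\eta$ to $U\cap U'$. The second part of (7) means that the right-hand sides of the system defining $\Pi_{U\omega}$ are multiplied by $\mu_{U\omega}$. As $\Pi$ is bounded, $\mu_{U\omega}=0$ forces $\xi_{U\omega}=0$.

By (8), the $x$ part $\bar x$ of $\sum_\omega\xi_{U\omega}$ does not depend on $U$. Let $R_p$ be the set of points $\bar x$ obtained from solutions of (7)–(8).

There are $67^{5d}$ seeds, at most $\ell2^{5d}$ trails, and at most $67^{22d+2}$ assignments per frame. Since $2^d<4\Gamma\ell^3$ and $\ell\le N$, the system has size $(N\Gamma p)^{O(1)}$.

### 2.3. Strength of the lifted system

Fix a solution of (7)–(8). Each frame $U$ carries a probability distribution: choose $\omega$ with probability $\mu_{U\omega}$ and take $\xi=\xi_{U\omega}/\mu_{U\omega}$. Under it, $\xi\in\Pi$ and all rules contained in $U$ hold.

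Let $f$ be a function of discrete variables that lie in a common frame, and let $g$ be an affine function of $\xi$. By (8), the expectation $E[fg]$ is the same in every frame containing these variables. We may therefore prove inequalities within single frames and then add them. Below, $[\,\cdot\,]$ is the indicator of a condition, and $\langle\,\cdot\,\rangle$ is the average of $E$ over all seeds.

**Lemma 2.** *For every cell, every $y\in\{0,1\}^\ell$ and every position $j$,*

$$\big\langle\,o\,[z_j\ne y_j]\,[\varphi_\sigma(z)=\varphi_\sigma(y)]\,\big\rangle\le2^{-d}\,E\big[\,o\,[z_j\ne y_j]\,\big].$$

**Proof.** Consider the differences between the entries of the cell and those that the same seed produces from $y$. When $o=1$ and $z_j\ne y_j$, place a marker on position $j$. In round $h$ the marker stays where it is if its position is unpaired. If it lies in a pair $(j',j'')$ with differences $(D',D'')$, it goes to $j'$ when $D'+\sigma_hD''\ne0$, and to $j''$ otherwise.

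By (R1), the difference under the marker is never zero. Its level rises only when it goes to $j''$. Given $(D',D'')\ne(0,0)$, this happens for at most one value of $\sigma_h$.

Let $J=(j_0,\dots,j_h)$ be an initial part of a trail with $j_0=j$. Let $I_J$ indicate that the marker is placed and follows $J$, and let $a(J)$ be the level of $j_h$ after round $h$. Define

$$\Phi_h=\sum_J67^{a(J)}\langle I_J\rangle,\qquad\text{so that}\qquad\Phi_0=E\big[\,o\,[z_j\ne y_j]\,\big].$$

Fix $\sigma_1,\dots,\sigma_{h-1}$ and $J=(j_0,\dots,j_{h-1})$. The variables that determine $I_J$, $D'$ and $D''$ lie in one basic set, and they are the same variables for every $\sigma_h$. Averaging over $\sigma_h$ thus multiplies the weight $67^a$ by at most $(66+67)/67<2$. Hence $\Phi_{5d}\le32^d\Phi_0$.

Now fix $\sigma$ and put $f=[\varphi_\sigma(z)=\varphi_\sigma(y)]$. Within one basic set, $E[fI_J]$ is the sum of $E[fI_{J'}]$ over the one-step extensions $J'$ of $J$. Repeating this, $E[f\,o\,[z_j\ne y_j]]$ is the sum of $E[fI_J]$ over complete trails.

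If such a trail has $a(J)<d$, the marker ends on an entry of the fingerprint, and $fI_J=0$. The left-hand side of the lemma is therefore at most $67^{-d}\Phi_{5d}\le(32/67)^d\Phi_0\le2^{-d}\Phi_0$. □

**Lemma 3.** *Every $\bar x\in R_p$ satisfies $g_y(\bar x)\ge0$ for all $y\in Y$.*

**Proof.** Fix $y\in Y$, and let $y^i$ be its prefix of length $i$. Let $o_i$ and $z^i$ be the variables of the cell to which $y^i$ leads. For a given seed, define

$$e_i=o_i\,[\varphi_\sigma(z^i)=\varphi_\sigma(y^i)],\qquad w_i=e_{i-1}(1-o_i),\qquad u_i=e_i\,[z^i_i\ne y_i],$$

with $o_{\ell+1}=e_{\ell+1}=u_{\ell+1}=0$. By (R1), $e_0=1$. We claim that

$$e_{i-1}-e_i=w_i-u_i\quad(i=1,\dots,\ell+1)\tag{9}$$

holds in a frame containing these variables. There are three cases.

*Case 1.* $o_i=0$. Both sides equal $e_{i-1}$.

*Case 2.* $o_{i-1}=o_i=1$. By (R2), $e_i=e_{i-1}$ and $z^i_i=y_i$, so both sides are zero.

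*Case 3.* $o_{i-1}=0$ and $o_i=1$. By (R3), $z^i_i\ne y_i$, so both sides equal $-e_i$.

Define the weight of early exits and the weight of errors by

$$W=\sum_{i=1}^{\ell}\langle w_i\rangle,\qquad\Delta=\sum_{i=1}^\ell\sum_{j=1}^i\big\langle e_i\,[z^i_j\ne y_j]\big\rangle.$$

We first bound $\Delta$ in terms of $W$. Summing (9) up to $i$ gives

$$E[1-o_i]\le1-\langle e_i\rangle\le W\quad(i=0,\dots,\ell).$$

Let $D_{ij}=o_i[z^i_j\ne y_j]$. By (R2), $D_{jj}\le1-o_{j-1}$, and $D_{ij}\le D_{i-1,j}+(1-o_{i-1})$ for $i>j$. Hence $E[D_{ij}]\le\ell W$. Lemma 2, applied with $y^i$, now yields

$$\Delta\le2^{-d}\ell^3W\le\frac{W}{2\Gamma}.\tag{10}$$

Next, let $\beta^i$ and $\pi^i$ be the variables of the $i$th link on the path of $y$. Multiply (9) by $g_y(x)$ and sum over $i$. Using (6) and $\sum_i\langle u_i\rangle\le\Delta$, we get

$$g_y(\bar x)=\sum_{i=1}^{\ell+1}\langle(w_i-u_i)\,g_y(x)\rangle\ge\sum_{i=1}^{\ell+1}\langle w_i\,\beta^i(y)\rangle-\Gamma\Delta.\tag{11}$$

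When $w_i=1$, the tail of the $i$th link is occupied and its head is not. By (R4),

$$w_i\,\beta^i(y)\ge w_i\,[i\le\ell]+\sum_{j<i}w_i\,(\beta^i_jy_j-\pi^i_j).$$

In a frame that also contains $z_j^{i-1}$, we have $\pi^i_j=\beta^i_jz^{i-1}_j$. The $j$th term of the last sum is then at least $-\Gamma e_{i-1}[z^{i-1}_j\ne y_j]$. It follows that $\sum_i\langle w_i\beta^i(y)\rangle\ge W-\Gamma\Delta$. With (10) and (11),

$$g_y(\bar x)\ge W-2\Gamma\Delta\ge0.\qquad\square$$

**Proof of Proposition 1.** Let $R$ be the convex hull of the sets $R_p$, where $p$ ranges over the first $3\tau^2\ell+1$ primes. These primes are polynomially bounded. To describe $R$, take the system (7)–(8) for each $p$, replace the 1 in (7) by a variable $\lambda_p\ge0$, require $\sum_p\lambda_p=1$, and add the resulting vectors $\bar x$. This system has the stated size and can be written down directly. Property (ii) follows from (7) and Lemma 3.

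To prove (i), let $T$ be a tree for $x$ with at most $\tau$ words. Let $T^+$ consist of the words of $T$ and their one-letter extensions. It has at most $2\tau+1$ members, and so at most $3\tau^2$ pairs.

For two distinct words of equal length, the numbers $\sum_jz_j2^{j-1}$ differ by a nonzero integer of absolute value less than $2^\ell$. This integer has fewer than $\ell$ prime divisors. For one of our primes $p$, therefore, the words of $T^+$ lead to distinct cells.

Store each word of $T$ in its cell. Leave all other cells unoccupied, with $z=0$, and give all entries their true values. Rules (R1) and (R3) hold. A link with label $\alpha$ from the cell of $z\in T$ reaches an occupied cell only if that cell holds the word $z\alpha$. This gives (R2).

For each link from an occupied cell to an unoccupied one, take the vector $\beta$ supplied by (T1) or (T2). At least one such link exists, so $C(x)\ne\emptyset$, and the other links may take any member of $C(x)$. With $\pi_j=\beta_jz_j$, rule (R4) holds. Putting all the weight of each frame on the true assignment solves (7)–(8), and so $x\in R_p$. □

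## 3. Applying the lifting to three types of VRPs

In the applications, a word of length $\ell$ starts with a *code* that describes a constraint. This is followed by the gate values of a Boolean circuit that decides whether the constraint belongs to the family, each gate being listed after its inputs. The set $Y$ consists of the words of length $\ell$ that satisfy a list of clauses: those defining the gates, one requiring the output to be 1, and possibly some on the code.

A word *fails* if it fixes all positions of some clause and falsifies it. If a word contains a complete code and does not fail, it is determined by that code and its length.

For a clause $K$, let $\kappa_K(y)$ be 1 minus the number of its true literals. This function is affine and nonpositive on $Y$. It equals 1 at any word that fails on $K$.

### 3.1. Subtour elimination constraints

We use the following bound [12]. If an undirected graph on $n$ vertices has nonnegative weights and a positive minimum cut, then for every integer $a\ge1$ it has at most $n^{2a}$ cuts of weight at most $a$ times the minimum.

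**Proposition 2.** *Let $r$ be a function from the nonempty subsets of $V\setminus\{v_1\}$ to $\{1,\dots,k\}$, computed by a circuit of size $c$. The polytope $P_r$ defined by (3) and*

$$x(\delta^+(v))=x(\delta^-(v))\quad(v\in V),\qquad0\le x\le k\tag{12}$$

*is the projection of a system that has size $(n^kc)^{O(1)}$ and can be constructed in time $(n^kc)^{O(1)}$.*

**Proof.** Let $P_1$ be the polytope for $r\equiv1$. It has a formulation of size $O(n^3)$, with one unit flow bounded by $x$ from each customer to the depot [24].

Fix $\rho\in\{2,\dots,k\}$. Let the code be the incidence vector of a set $S$ of customers, and let the circuit accept when $S\ne\emptyset$ and $r(S)\ge\rho$. Put $g_y(x)=x(\delta^+(S))-\rho$. Define $C$ by $x\in P_1$, $0\le f\le x$, $0\le\theta_K\le\rho+1$ for each clause $K$, and

$$\beta(y)=\sum_{v\ne v_1}\big(f(\delta^+(v))-f(\delta^-(v))\big)y_v-\rho+\sum_K\theta_K\kappa_K(y).$$

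The first sum is the net flow out of $S$, which is at most $x(\delta^+(S))$. Hence (6) holds, with $\Gamma$ and $N$ polynomial in $n$, $k$ and $c$.

Let $x\in P_r$. For a word $z$, let $\lambda(z)$ be the minimum of $x(\delta^+(S))$ over all sets $S$ of customers, possibly empty, whose code agrees with $z$. Let $T$ be the set of words that do not fail and have $\lambda(z)<\rho+1$. It contains the empty word and is closed under prefixes.

By (12), the undirected weights $x_{ij}+x_{ji}$ give the cut of $S$ the weight $2x(\delta^+(S))$, which is at least 2 for $S\ne\emptyset$. So at most $n^{2k+2}$ nonempty sets have $x(\delta^+(S))<\rho+1$, and

$$|T|\le\tau:=(\ell+1)(n^{2k+2}+1).$$

To verify (T1), let $z\notin T$. If $z$ fails on $K$, take $f=0$, $\theta_K=\rho+1$ and all other multipliers zero. Otherwise $\lambda(z)\ge\rho+1$. By the max-flow min-cut theorem, there is then a flow $f\le x$ of value $\rho+1$ from the customers fixed to 1 in $z$ to the depot and the customers fixed to 0. It is conserved at all other customers. Take this flow and $\theta=0$. In both cases $\beta$ depends only on the positions of $z$, and $\beta(z)=1$.

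To verify (T2), note that a word $z\in T$ of length $\ell$ lies in $Y$. It therefore describes a set $S$ with $r(S)\ge\rho$. Take $\theta=0$, and $f=x$ on $\delta^+(S)$ and zero elsewhere. Then $\beta(z)=x(\delta^+(S))-\rho\ge0$.

Proposition 1 now gives a polytope between $P_r$ and $P_1$ that satisfies $x(\delta^+(S))\ge\rho$ whenever $r(S)\ge\rho$. The intersection of $P_1$ with these $k-1$ polytopes is $P_r$. □

Adding the equations $x_{ij}=x_{ji}$ gives the same result for cut constraints in undirected graphs.

### 3.2. The capacitated vehicle routing problem

**Proposition 3.** *Consider the CVRP with $r(S)=\lceil q(S)/Q\rceil$.*

(i) *With $m$ vehicles, the polytope defined by (2), $x(\delta^+(v_1))=m$, $x\ge0$ and all constraints (3) is the projection of a system of size $(n^m\log 2Q)^{O(1)}$.*

(ii) *For any number of vehicles and any $k\ge1$, there is a relaxation of size $(n^k\log 2Q)^{O(1)}$ that implies (3) whenever $r(S)\le k$, and implies $x(\delta^+(S))\ge\frac{k}{k+1}\,r(S)$ for all other $S$.*

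**Proof.** The function $\min\{r,k\}$ has a circuit of size polynomial in $n$ and $\log 2Q$.

(i) If the total demand exceeds $mQ$, the polytope is empty. Otherwise $r\le m$, and we add the degree equations to the system of Proposition 2.

(ii) Apply Proposition 2 to $\min\{r,k\}$. Add a single flow, bounded by $Qx$, in which each customer $v_i$ sends $q_i$ units to the depot. This is valid and implies $x(\delta^+(S))\ge q(S)/Q$. If $r(S)\ge k+1$, then $q(S)/Q>r(S)-1\ge\frac{k}{k+1}r(S)$. □

### 3.3. Distance constraints and time windows

For these problems we also need constraints (4).

**Proposition 4.** *Let $\mathcal F$ be a family of paths recognized by a circuit of size $c$. The polytope defined by (2), (4) and $x\ge0$ is the projection of a system that has size $(nc)^{O(1)}$ and can be constructed in time $(nc)^{O(1)}$.*

**Proof.** The code consists of $n$ successive blocks. The bit $y_{ha}$ of block $h$ states that $a$ is the $h$th arc of the path. Clauses require at most one 1 in each block. They also require that an arc chosen in block $h+1$ start at a customer, and that an arc entering this customer be chosen in block $h$. The circuit tests membership in $\mathcal F$.

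Constraint (4) reads $g_y(x)\ge0$, where

$$g_y(x)=\sum_{h,a}(1-x_a)\,y_{ha}-1.$$

Define $C$ by (2), $x\ge0$, $0\le\gamma_{ha}\le1-x_a$, $0\le\theta_K\le2$ and

$$\beta(y)=\sum_{h,a}\gamma_{ha}y_{ha}-1+\sum_K\theta_K\kappa_K(y).$$

Again (6) holds with polynomial $\Gamma$ and $N$.

Let $x\ge0$ satisfy (2) and (4). Let $T$ consist of the words $z$ that do not fail and have $\sum_{h,a}(1-x_a)z_{ha}<2$. For a word that fails on $K$, take $\gamma=0$, $\theta_K=2$ and all other multipliers zero. For any other word, take $\theta=0$, with $\gamma_{ha}=1-x_a$ on the positions of the word and zero beyond them. These choices establish (T1) and (T2).

A word of $T$ describes a path, possibly empty, with at most three arcs of value $x_a\le\frac12$. By (2), at most one arc leaving a customer has $x_a>\frac12$. The path is therefore determined by its length, its first arc, and the places and heads of at most three further arcs. Hence $|T|=O(\ell n^9)$, and Proposition 1 applies. □

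**Proposition 5.** *Consider a VRP with any combination of capacities, distance limits and time windows. Suppose that $r$ can be computed, and $\mathcal F$ recognized, in polynomial time. For every fixed $k$, one can construct in polynomial time a mixed integer formulation in which only $x$ is integer. Its linear relaxation projects exactly onto the polytope defined by (2), (4), $x\ge0$ and*

$$x(\delta^+(S))\ge\min\{r(S),k\}\quad(\emptyset\ne S\subseteq V\setminus\{v_1\}).$$

**Proof.** Convert the two algorithms into circuits, and combine the systems of Propositions 2 and 4. An integer point of the polytope consists of routes through the depot, since $r\ge1$. These routes are feasible by (4). Conversely, every feasible solution lies in the polytope. □

Such a family $\mathcal F$ always exists, since the load, length and earliest schedule of a given route are easily computed. The equation fixing the number of vehicles can be added to the formulation. The proof uses nothing else about the side constraints, so it applies to any restrictions on single routes that can be checked in polynomial time.

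## 4. Limits of the construction

Let $M_n$ be the matching polytope of the complete graph on $n$ vertices. Sinha [22] proved that there is an absolute constant $\gamma_0>0$ with the following property. For every fixed $\varepsilon\in(0,1)$ and all large $n$, a system whose projection lies between $M_n$ and $(1+\varepsilon)M_n$ has at least $n^{\gamma_0/\varepsilon}$ inequalities.

**Proposition 6.** *Fix $k$, and consider the CVRP with unit demands, $Q=2$ and a free number of vehicles. Suppose the projection of a linear system contains all feasible solutions and satisfies (2) and all rounded capacity inequalities with $r(S)\le k$. Then, for large $n$, the system has at least $(n-1)^{2\gamma_0k}-n^2$ inequalities.*

**Proof.** For pairs of customers, put $w_{ij}=x_{ij}+x_{ji}$. Add the inequalities $w\ge0$ and $\sum_jw_{ij}\le1$, of which there are fewer than $n^2$. Every matching on the customers arises from a feasible solution, so the projection onto $w$ contains $M_{n-1}$.

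By (2), the total of $w$ inside $S$ is $|S|-x(\delta^+(S))$. For odd $|S|\le2k-1$, this is at most $(|S|-1)/2$. For odd $|S|\ge2k+1$, the added inequalities bound it by

$$\frac{|S|}2\le\Big(1+\frac1{2k}\Big)\frac{|S|-1}2.$$

By Edmonds' description of the matching polytope, the projection lies in $(1+\frac1{2k})M_{n-1}$. The result follows from Sinha's bound. □

The assumption $r\ge1$ in Proposition 2 cannot be dropped. Take $n$ even and $r(S)=|S|\bmod2$, and require $x_{ij}=x_{ji}$ and unit degrees. The result is the perfect matching polytope, which needs exponentially many inequalities [20].

Two further restrictions should be noted. First, the exact number of vehicles needed to serve a set is NP-hard to compute in general. Our polynomial bounds apply to efficiently computable lower bounds on it. Second, the degrees of the polynomials are large. The results establish that these exponential relaxations have exact compact equivalents, and we make no claim that the formulations are competitive in computation.

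## References

[1] M. Agrawal, C. Saha and N. Saxena, "Quasi-polynomial hitting-set for set-depth-Δ formulas", *Proc. 45th ACM Symposium on Theory of Computing*, 321–330 (2013).

[2] N. Ascheuer, M. Fischetti and M. Grötschel, "A polyhedral study of the asymmetric traveling salesman problem with time windows", *Networks* **36**, 69–79 (2000).

[3] E. Balas, "Disjunctive programming: Properties of the convex hull of feasible points", *Discrete Appl. Math.* **89**, 3–44 (1998).

[4] A. Bazzi, S. Fiorini, S. Huang and O. Svensson, "Small extended formulation for knapsack cover inequalities from monotone circuits", arXiv:1609.03737 (2016).

[5] G.B. Dantzig, D.R. Fulkerson and S.M. Johnson, "Solution of a large-scale traveling-salesman problem", *Oper. Res.* **2**, 393–410 (1954).

[6] M. Desrochers and G. Laporte, "Improvements and extensions to the Miller–Tucker–Zemlin subtour elimination constraints", *Oper. Res. Lett.* **10**, 27–36 (1991).

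[7] I. Diarrassouba, "On the complexity of the separation problem for rounded capacity inequalities", *Discrete Optim.* **25**, 86–104 (2017).

[8] S. Fiorini, T. Huynh and S. Weltge, "Strengthening convex relaxations of 0/1-sets using Boolean formulas", *Math. Programming* **190**, 467–482 (2021).

[9] M.L. Fredman, J. Komlós and E. Szemerédi, "Storing a sparse table with O(1) worst case access time", *J. ACM* **31**, 538–544 (1984).

[10] L. Gouveia, "A result on projection for the vehicle routing problem", *Eur. J. Oper. Res.* **85**, 610–624 (1995).

[11] P. Hrubeš, "On the nonnegative rank of distance matrices", *Inform. Process. Lett.* **112**, 457–461 (2012).

[12] D.R. Karger and C. Stein, "A new approach to the minimum cut problem", *J. ACM* **43**, 601–640 (1996).

[13] N. Kohl, J. Desrosiers, O.B.G. Madsen, M.M. Solomon and F. Soumis, "2-path cuts for the vehicle routing problem with time windows", *Transportation Sci.* **33**, 101–116 (1999).

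[14] G. Laporte, Y. Nobert and M. Desrochers, "Optimal routing under capacity and distance restrictions", *Oper. Res.* **33**, 1050–1073 (1985).

[15] A.N. Letchford and J.J. Salazar-González, "Projection results for vehicle routing", *Math. Programming* **105**, 251–274 (2006).

[16] A.N. Letchford and J.J. Salazar-González, "Stronger multi-commodity flow formulations of the capacitated vehicle routing problem", *Eur. J. Oper. Res.* **244**, 730–738 (2015).

[17] C. Lund, L. Fortnow, H. Karloff and N. Nisan, "Algebraic methods for interactive proof systems", *J. ACM* **39**, 859–868 (1992).

[18] R.K. Martin, "Using separation algorithms to generate mixed integer model reformulations", *Oper. Res. Lett.* **10**, 119–128 (1991).

[19] C.E. Miller, A.W. Tucker and R.A. Zemlin, "Integer programming formulation of traveling salesman problems", *J. ACM* **7**, 326–329 (1960).

[20] T. Rothvoß, "The matching polytope has exponential extension complexity", *J. ACM* **64**, Article 41 (2017).

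[21] H.D. Sherali and W.P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems", *SIAM J. Discrete Math.* **3**, 411–430 (1990).

[22] M. Sinha, "Lower bounds for approximating the matching polytope", *Proc. 29th ACM-SIAM Symposium on Discrete Algorithms*, 1585–1604 (2018).

[23] V.V. Vazirani and M. Yannakakis, "Suboptimal cuts: Their enumeration, weight and number", *Proc. 19th ICALP, Lecture Notes in Computer Science* **623**, 366–377 (1992).

[24] R.T. Wong, "Integer programming formulations of the traveling salesman problem", *Proc. IEEE International Conference on Circuits and Computers*, 149–152 (1980).

[25] J. Yarkony, W.-J. van Hoeve, A. Karahalios, M. Karyamsetty, S. Khalilpourazari, L.-M. Rousseau and X. Zhu, "Strengthening compact vehicle routing formulations through arc-flow aggregation and refinement", arXiv:2611.20310 (2026).
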